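# On the Price of Ambiguous Information: Conditional Lower Bounds for Independent Multiple Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multiple instance model a learner sees tuples of $r$ instances and is told only whether a tuple contains a positive instance. Auer showed that, for independent instances, $d$-dimensional rectangles can be learned efficiently from $\tilde O(d^2r/\epsilon^2)$ tuples. Without a time bound, a number logarithmic in $r$ suffices. We show that, under established hardness assumptions, the exponent of $r$ in Auer's bound is optimal for efficient learners, whatever hypotheses they use.

A polynomial time learner using $\mathrm{poly}(d,1/\epsilon)\,r^{1-\gamma}$ tuples, for any $\gamma>0$, would yield polynomial size circuits that learn $\log n$-juntas under the uniform distribution. If Goldreich's local generator has nearly exponential security against circuits, then even time $2^{d^{1-\gamma}}\mathrm{poly}(r)$ does not suffice with this many tuples. Both results hold even if the learner is told the number of positive instances in each tuple.

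We also give a family of decision trees and distributions which is efficiently learnable from single instances, but not from independent multiple instances unless polynomial size circuits learn $\sqrt{\log n}$-juntas.

**Keywords:** computational learning theory, multiple instance problem, axis-parallel rectangles, computational sample complexity, juntas, decision trees.

## 1 Introduction and statement of results

### 1.1 Learning from independent multiple instances

The multiple instance model was proposed by [Dietterich et al., 1997] for drug design. A concept $C\subseteq\mathbf R^d$ defines a concept $C^{(r)}$ on $r$-tuples: a tuple is positive if at least one of its instances lies in $C$. We are mainly concerned with the rectangles $\prod_{i=1}^d[0,b_i]$.

**Definition 1.1** *An algorithm learns $d$-dimensional rectangles with accuracy $\epsilon$ and confidence $\delta$ from $m$ independent $r$-instance examples if the following holds for every distribution $D$ and every rectangle $C$. Given $m$ tuples drawn from $D^r$ and labeled by $C^{(r)}$, it outputs with probability at least $1-\delta$ a classifier of tuples whose error under $D^r$ is at most $\epsilon$.*

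The classifier may have any form. The run time includes the time to evaluate it. We call examples *counted* if each training tuple comes with the number of its instances that lie in $C$. This can only help the learner.

### 1.2 Two hard problems

Our circuits are randomized and non-uniform. We neglect the exponentially small errors caused by sampling with a bounded number of fair coins.

A *$k$-junta* is a function $f:\{0,1\}^n\to\{0,1\}$ which depends on at most $k$ variables, its *relevant* variables. To learn $k$-juntas means to identify any such $f$, with probability $1-o(1)$, from uniformly distributed labeled instances. This problem was proposed as a source of hardness by [Blum et al., 1993]. The algorithms of [Mossel et al., 2004] and [Valiant, 2015] take time $n^{\Omega(k)}$, and no polynomial size learner is known for any unbounded $k$.

The *local generator* of [Goldreich, 2000] is specified by a predicate $g:\{0,1\}^k\to\{0,1\}$ with constant $k$. A secret $s\in\{0,1\}^n$ is drawn uniformly. Each sample is a pair $(E,g(s_E))$, where $E$ is a fresh uniform sequence of $k$ distinct indices. A family of circuits *breaks* the generator if, for all large $n$, it distinguishes such samples with advantage at least $1/3$ from samples whose second components are fair coins.

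**Assumption 1.2** *(a) For every $c$ there is a predicate whose generator cannot be broken from $n^c$ samples by circuits of polynomial size.*

*(b) For every $c$ and $\beta>0$ there is a predicate whose generator cannot be broken from $n^c$ samples by circuits of size $2^{n^{1-\beta}}$.*

Part (a) is the circuit version of the assumption of [Daniely and Vardi, 2021]. Part (b) is stronger. For candidate predicates and evidence see [Applebaum and Lovett, 2018].

### 1.3 Previous and new results

The first polynomial time learner for rectangles from independent instances required a product distribution [Long and Tan, 1996]. For arbitrary distributions, [Auer et al., 1997] used $\tilde O(d^2r^2/\epsilon^2)$ examples and [Blum and Kalai, 1998] used $\tilde O(d^2r/\epsilon^2)$. Auer sharpened the latter bound.

**Theorem 1.3 ([Auer, 2000])** *Rectangles can be learned from $m=O\big(\frac{d^2r}{\epsilon^2}\log\frac d\delta\big)$ independent $r$-instance examples in time $O(drm\log m)$.*

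There is no statistical reason for the factor $r$.

**Theorem 1.4 ([Sabato and Tishby, 2012])** *If a class has VC dimension $d$, then the induced class on $r$-tuples has VC dimension at most $\max\{16,\,2d\log_2(2er)\}$.*

So for constant $\epsilon$ and $\delta$, exhaustive search over $(mr+1)^d$ rectangles learns from $m=O(d\log r)$ examples. The question is whether an efficient learner can close any polynomial part of the gap between $\log r$ and $r$. The hardness results of [Auer et al., 1997] do not answer it, because they use dependent instances.

**Definition 1.5** *A learner for rectangles is* sublinear *if there are constants $\alpha\ge1$ and $0<\gamma<1$, and accuracies $\epsilon=\epsilon(r)$ with $1/\epsilon\in\{16,\dots,r\}$, such that for all $d$ and all $r\ge16$ it learns with accuracy $\epsilon$ and confidence $1/4$ from*
$$m=O\big(d^{\alpha}\,r^{1-\gamma}/\epsilon\big)$$
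*independent counted $r$-instance examples.*

Any learner using $\mathrm{poly}(d,1/\epsilon)\,r^{1-\gamma}$ examples is sublinear, as one sees by taking $\epsilon=1/16$. So is any learner using $\mathrm{poly}(d)(r+1/\epsilon)$ examples, by taking $\epsilon=1/r$. Our main results are the following two reductions.

**Theorem 1.6** *If there is a sublinear learner with run time $\mathrm{poly}(d,r)$, then $\lfloor\log_2n\rfloor$-juntas can be learned by circuits of polynomial size.*

**Theorem 1.7** *Suppose there is a sublinear learner with run time $T(d,r)$, where $T$ is nondecreasing. Then there is a constant $c$, depending only on $\alpha$ and $\gamma$, such that the generator of every predicate can be broken from $n^{3c+2}$ samples by circuits of size polynomial in $n$ and $T(O(n\log n),n^c)$.*

**Corollary 1.8** *Under Assumption 1.2(a) no sublinear learner runs in polynomial time. Under Assumption 1.2(b) none runs in time $2^{O(d^{1-\beta})}\mathrm{poly}(r)$ for any $0<\beta<1$.*

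Under the stronger assumption the problem thus changes abruptly when $r$ is a large power of $d$. With $r^{1-\gamma}$ examples, exhaustive search has the optimal power of $d$ in its exponent. With $\tilde O(d^2r)$ examples, nearly linear time suffices.

Gaps between statistical and computational sample complexity were studied by [Decatur et al., 2000], and for a natural class with unrestricted hypotheses by [Daniely et al., 2013]. Here the gap is caused by ambiguity alone, since rectangles have none for single instances.

**Remark 1.9** The targets in our proofs are conjunctions over $\{0,1\}^d$. The results therefore also apply to halfspaces, decision lists, and every other class containing the conjunctions.

The conclusion of [Auer, 2000] turns to decision trees. It indicates that they can be learned from multiple instances in situations where they can be learned from single instances, without specifying these situations. For statistical query learners such a transfer follows from [Blum and Kalai, 1998]. We show that it cannot hold in all situations if juntas are hard. A *situation* is a sequence of sets $\mathcal P_n$ of pairs $(D,C)$, and the learner has to succeed on these pairs only.

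**Theorem 1.10** *There is a situation, whose targets are decision trees of size $\mathrm{poly}(n)$ over $\mathrm{poly}(n)$ Boolean attributes, with the following properties.*

1. *It can be learned from single instances in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*
2. *If it can be learned from independent $n^5$-instance examples with accuracy $1/16$ and confidence $1/4$ in time $\mathrm{poly}(n)$, then $\lfloor\sqrt{\log_2n}\rfloor$-juntas can be learned by circuits of polynomial size.*

In this situation the distribution depends on the target.

## 2 Lower bounds for learning rectangles from multiple instances

### 2.1 Basic idea

Both hard problems will supply a distribution which avoids an unknown rectangle but covers everything outside it.

**Definition 2.1** *Let $U$ be a distribution on $\{0,1\}^N$. A $(\lambda,K)$-source for $U$ consists of a rectangle $R=\{u:u_i=0\text{ for all }i\in S\}$ and a distribution $B$ such that*
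$$\lambda\le U(R)<1,\qquad B(R)=0,\qquad U(u\mid\bar R)\le K\,B(u)\ \text{ for all }u,$$
*where $\bar R$ is the complement of $R$.*

We want to use a learner to distinguish $B$ from $U$. Negative tuples are easily made from draws of $B$. To make a positive tuple we could add draws from $U$. Those which miss $R$ are hidden among the draws from $B$, provided that the learner sees far fewer than $r$ tuples.

The difficulty is that every positive tuple must contain a point of $R$, and most must contain exactly one. Without knowing $R$ we cannot check this. A similar promise distinguishes the partite planted clique problem from the ordinary one, and [Brennan and Bresler, 2020] treat it as a separate assumption.

We avoid an additional assumption by using $J$ sources on disjoint sets of coordinates. A positive instance is produced by rejection sampling, *with a different rectangle for each attempt*. The last attempt is almost never needed, so its check can be omitted. The last rectangle then need not be known, and if its source is hard we may replace the source by $U$. This allows us to omit the check in the preceding attempt, and so on. A related recursion is used by [Ding et al., 2025] to derandomize the noise of noisy parities.

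Throughout this section $1/\epsilon\in\{16,\dots,r\}$ and
$$\mu=8\epsilon/r\le 1/(2r).$$
For distributions $G$ and $P$, the example $\mathrm{Ex}(G,P)$ is generated as follows. Each of $r$ positions is *marked* independently with probability $\mu$. Marked positions are filled from $P$ and unmarked positions from $G$, all independently. The example consists of the tuple and the number of marks. Its label is positive if this number is not zero.

If $G(C)=0$ and $P(C)=1$, this is exactly a counted example for the target $C$ and the distribution $D=(1-\mu)G+\mu P$. We then call it *legal*.

### 2.2 Hiding instances and validating hypotheses

The first lemma hides a few instances in a background which dominates them. The same principle underlies the privacy blanket of [Balle et al., 2019]. Distance means total variation distance.

**Lemma 2.2** *Let $G,F,Q$ be distributions on a finite set with $F\le\kappa G$, and let $w\in[0,1]$. Samples of $M$ independent examples from*
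$$\mathrm{Ex}(G,(1-w)Q+wF)\quad\text{and from}\quad\mathrm{Ex}(G,(1-w)Q+wG)$$
*have distance at most $\sqrt{M\kappa\mu}$.*

**Proof.** Consider one example. Condition on the positions and contents of the marks filled from $Q$, and on the number $\ell$ of other marks. This information has the same distribution in both experiments, and it determines the count.

Let $r'$ be the number of remaining positions. If $r'=0$, the two conditional distributions coincide. Otherwise these positions have distribution $G^{r'}$ in the second experiment. In the first they have density
$$L=\mathbf E_I\prod_{i\in I}h(x_i),\qquad h=F/G,$$
with respect to $G^{r'}$, where $I$ is a uniform set of $\ell$ positions. We have $\mathbf E_Gh=1$ and $\mathbf E_Gh^2\le\kappa$. For an independent copy $I'$ of $I$,
$$\mathbf E_{G^{r'}}L^2\le\mathbf E\,\kappa^{|I\cap I'|}
=\sum_{t=0}^{\ell}(\kappa-1)^t\,\mathbf E\binom{|I\cap I'|}{t}
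\le\sum_{t=0}^{\ell}\kappa^t\binom\ell t\Big(\frac{\ell}{r'}\Big)^t
\le e^{\kappa\ell^2/r'}.$$
By Jensen's inequality the conditional Kullback–Leibler divergence is at most $\ln\mathbf E L^2\le\kappa\ell^2/r'$.

Given $r'$, the number $\ell$ is binomial with success probability $\mu w/(1-\mu+\mu w)\le\mu$. Thus $\mathbf E[\ell^2/r'\mid r']\le\mu+r\mu^2\le2\mu$. By convexity the divergence for one example is at most $2\kappa\mu$. Additivity over the examples and Pinsker's inequality give the claim. □

Given a learner which uses $m$ examples, the *validation test* draws $M=m+100/\epsilon$ independent examples and trains the learner on the first $m$. It accepts if the classifier makes at most $300$ errors on the others.

**Lemma 2.3**

*(a) If the learner reaches accuracy $\epsilon$ with probability at least $3/4$, then the test accepts with probability at least $0.74$.*

*(b) If every classifier has error at least $5\epsilon$, then the test accepts with probability at most $0.02$.*

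*(c) On $\mathrm{Ex}(G,G)$ every classifier has error at least $6\epsilon$.*

**Proof.** For a fixed classifier the number of errors is binomial, with some mean $\nu$ and variance at most $\nu$. We use Chebyshev's inequality. If $\nu\le100$, more than $300$ errors occur with probability at most $1/400$. If $\nu\ge500$, at most $300$ errors occur with probability at most $\nu/(0.4\nu)^2<0.02$. This gives (a) and (b).

In (c) the label is independent of the tuple. It is positive with probability $1-(1-\mu)^r$, which lies between $r\mu-(r\mu)^2/2\ge6\epsilon$ and $r\mu\le1/2$. □

### 2.3 Turning a learner into a distinguisher

**Lemma 2.4** *Let $\mathcal F$ be a finite nonempty family of $(\lambda,K)$-sources for a distribution $U$ on $\{0,1\}^N$. Assume that $U$ and all distributions in $\mathcal F$ can be sampled by circuits of size $Z$. Let*
$$J=\lceil\lambda^{-1}\ln(100r)\rceil,\qquad d=NJ.$$
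*Suppose that $d$-dimensional rectangles can be learned in time $T$, with accuracy $\epsilon$ and confidence $1/4$, from $m$ independent counted $r$-instance examples, where*
$$\epsilon m+100\le\frac{r}{800KJ^3}.\tag{1}$$
*Then there is a circuit of size $\mathrm{poly}(T,Z,d,r)$, reading at most $r^3$ independent draws from a distribution $X$, with the following property. For every $(R,B)\in\mathcal F$, its acceptance probability for $X=B$ exceeds that for $X=U$ by at least $1/(2J)$.*

**Proof.** Divide the $d$ coordinates into $J$ blocks of length $N$. Write $u^{[i]}$ for the vector with $u$ in block $i$ and zeros elsewhere, and use the same notation for distributions.

*The hybrid examples.* For $0\le j\le J$ and sources $\sigma_i=(R_i,B_i)\in\mathcal F$, $i\le j$, let
$$G_j=\frac1J\Big(\sum_{i\le j}B_i^{[i]}+\sum_{i>j}U^{[i]}\Big).$$
Define $P_j$ by the following procedure.

> For $i=1,\dots,j$, draw a fresh $u$ from $U$, and if $u\in R_i$, output $u^{[i]}$ and stop. If all $j$ attempts fail, output a draw from $G_j$.

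Let $p_j(\sigma_1,\dots,\sigma_j)$ be the probability that the validation test accepts on $\mathrm{Ex}(G_j,P_j)$. Since $P_0=G_0$, Lemma 2.3 gives $p_0\le0.02$.

For $j=J$ consider the rectangle $C=R_1\times\dots\times R_J$. Every $R_i$ contains the zero vector, so $u^{[i]}\in C$ if and only if $u\in R_i$. Hence $G_J(C)=0$, and every successful attempt outputs a point of $C$. If the procedure is conditioned on success, the examples are therefore legal.

By (1) the expected number of marks in the $M$ examples of the test is $8\epsilon M\le r$. At each mark all attempts fail with probability at most $(1-\lambda)^J\le1/(100r)$. So the sample is within distance $0.01$ of a legal one, and $p_J\ge0.73$ for every choice of sources.

*Choosing the sources.* Choose $\sigma_1$ to minimize $p_1(\sigma_1)$, then $\sigma_2$ to minimize $p_2(\sigma_1,\sigma_2)$, and so on. At some step $j$ the acceptance probability increases by at least $0.71/J$. By minimality,
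$$p_j(\sigma_1,\dots,\sigma_{j-1},\sigma)-p_{j-1}(\sigma_1,\dots,\sigma_{j-1})\ge\frac{0.71}{J}\qquad\text{for all }\sigma\in\mathcal F.\tag{2}$$
We build $j$ and $\sigma_1,\dots,\sigma_{j-1}$ into the circuit.

*The circuit.* It runs the validation test on $\mathrm{Ex}(G_X,P')$, where
$$G_X=\frac1J\Big(\sum_{i<j}B_i^{[i]}+X^{[j]}+\sum_{i>j}U^{[i]}\Big).$$
To sample $P'$ it makes the first $j-1$ attempts. If these fail, it outputs a draw from $U^{[j]}$ without any check. This needs only the known sources and at most $Mr\le r^3$ draws from $X$.

Suppose $X=B$, where $\sigma=(R,B)\in\mathcal F$, and form $G_j,P_j$ with $\sigma$ as the $j$-th source. Then $G_X=G_j$. The distribution $P'$ arises from $P_j$ by replacing the final draw from $G_j$, made when all $j$ attempts fail, by a draw from
$$F=U(\cdot\mid\bar R)^{[j]}\le KJ\,G_j.$$

Suppose $X=U$. Then $G_X=G_{j-1}$. Now $P'$ arises from $P_{j-1}$ by replacing the final draw from $G_{j-1}$ by a draw from
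$$F=U^{[j]}\le J\,G_{j-1}.$$

Since $K\ge1$, Lemma 2.2 and (1) bound the effect of either replacement on the whole sample by
$$\sqrt{MKJ\mu}=\sqrt{8\epsilon MKJ/r}\le\frac1{10J}.$$
By (2), the acceptance probabilities for $B$ and for $U$ differ by at least $(0.71-0.2)/J>1/(2J)$. □

### 2.4 Juntas, Proof of Theorem 1.6

We first record that detecting juntas suffices for learning them. The recursion on relevant variables is as in [Mossel et al., 2004]. A *scrambled* example is a labeled example whose instance has been replaced by a fresh uniform one.

**Lemma 2.5** *Let $k\le\log_2n$ and $\rho\ge1/\mathrm{poly}(n)$. Suppose a polynomial size circuit receives labeled examples and a guess $\omega$, drawn from an efficiently samplable distribution. Suppose that for every nonconstant $k$-junta $f$ the guess is good with probability at least $\rho$. Here good means that, for this $\omega$, the acceptance probability on examples of $f$ exceeds that on scrambled examples by at least $\rho$. Then $k$-juntas can be learned by circuits of polynomial size.*

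**Proof.** Fix $\omega$. Let $q_i$ be the acceptance probability when the first $i$ coordinates of every instance are replaced by fair coins. If variable $i$ is irrelevant, then $q_{i-1}=q_i$, whether or not $\omega$ is good. If $\omega$ is good, then $q_{i-1}-q_i\ge\rho/n$ for some $i$.

Estimate every $q_i$ to within $\rho/(10n)$, and report an $i$ whose estimated difference is at least $\rho/(2n)$. Doing this for $\lceil n/\rho\rceil$ guesses finds a relevant variable. The cost is polynomial and the failure probability exponentially small.

Now branch on this variable and continue with both restrictions. Examples of a restriction are obtained by filtering and then replacing the fixed coordinates by fair coins. Constant restrictions are recognized by sampling, because a nonconstant one takes each value with probability at least $2^{-k}$. The recursion has depth at most $k$, so the number of nodes and the cost of filtering are polynomial. □

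Let $U$ be the distribution on $\{0,1\}^n$ with independent coordinates, each equal to $1$ with probability $3/4$. For a guess $\omega=(t,V)$, with $t\in\{0,1\}^n$ and $V\subseteq\{1,\dots,n\}$, define a random map $u=\Phi_\omega(x)$ by
$$u_i=\begin{cases}(x_i\oplus t_i)\vee\xi_i& i\in V,\\ \xi'_i\vee\xi_i&i\notin V,\end{cases}$$
where the $\xi_i,\xi_i'$ are fresh fair coins. It maps the uniform distribution to $U$.

**Lemma 2.6** *Let $f$ be a nonconstant $k$-junta. For at least a fraction $4^{-k}$ of the guesses, $\Phi_\omega$ maps the uniform distribution on $f^{-1}(0)$ to the distribution $B$ of a $(4^{-k},4^k)$-source for $U$.*

**Proof.** Take a minimal partial assignment which forces $f=1$. Its domain $S$ is a nonempty set of relevant variables. With probability at least $4^{-k}$, the vector $t$ extends this assignment and the relevant variables in $V$ are exactly those of $S$. Fix such a guess and let $R=\{u:u_S=0\}$. Then $4^{-k}\le U(R)<1$.

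If $u_S=0$, then $x_S=t_S$ and so $f(x)=1$. Hence $B(R)=0$.

Under $B$ the coordinates outside $S$ are independent of $u_S$ and distributed as under $U$, since each is irrelevant or outside $V$. It remains to show that every nonzero pattern $v\in\{0,1\}^S$ has probability at least $4^{-k}$ under $B$.

Choose $i$ with $v_i=1$. By minimality, some $x\in f^{-1}(0)$ differs from $t$ on $S$ exactly in coordinate $i$. As $f$ is a $k$-junta, a uniform element of $f^{-1}(0)$ has this property with probability at least $2^{-k}$. Independently, $\xi_S=v$ with probability at least $2^{-k}$. Together these events imply $u_S=v$. □

**Proof of Theorem 1.6.** Let $k=\lfloor\log_2n\rfloor$, and let $\mathcal F$ contain all sources constructed in Lemma 2.6. They are $(n^{-2},n^2)$-sources with samplers of polynomial size.

Put $r=n^c$ with $c=\lceil(4\alpha+10)/\gamma\rceil$. Then $J=O(n^2\log n)$, and for large $n$ we have $d=nJ\le n^4$ and $KJ^3\le n^9$. The sublinear learner satisfies
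$$\epsilon m=O(n^{4\alpha}r^{1-\gamma})=O(r/n^{10}),$$
so (1) holds for large $n$.

Given labeled examples, keep those with label $0$, apply $\Phi_\omega$, and pass the results to the circuit of Lemma 2.4. Polynomially many examples suffice, since the label $0$ has probability at least $2^{-k}$. Scrambled examples give draws from $U$. For a fraction $4^{-k}$ of the guesses, examples of $f$ give draws from a source in $\mathcal F$. Lemma 2.5 completes the proof. □

### 2.5 Local generators, Proof of Theorem 1.7

Call a predicate *balanced* if it takes both values equally often, and *even* if $g(z)=g(\bar z)$ for all $z$. Here $\bar z$ is the bitwise complement.

Now let $U$ be uniform on the partial assignments to $n$ variables which set $2k$ variables to $0$ and $2k$ variables to $1$. We encode such an assignment by $u\in\{0,1\}^{2n}$, where $u_{i,b}=1$ if variable $i$ is set to $b$. The assignments which agree with $s$ are those in the rectangle
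$$R_s=\{u:u_{i,1-s_i}=0\text{ for all }i\}.$$

We transform a sample $(E,y)$ as follows. Draw $z$ uniformly subject to $g(z)\ne y$, assign $z$ to the variables in $E$, and extend this assignment uniformly to one in the support of $U$. Let $B_s$ be the resulting distribution when $y=g(s_E)$.

**Lemma 2.7** *Let $g$ be balanced and not even, and let $n$ be large. If $y$ is a fair coin, the transformation produces $U$. If $s$ has at least $n/3$ zeros and at least $n/3$ ones, then $(R_s,B_s)$ is a $(4^{-4k},(4k)^k)$-source for $U$.*

**Proof.** Consider the following experiment. Draw $u$ from $U$ and $z$ uniformly from $\{0,1\}^k$. Then draw $E$ uniformly among the sequences of distinct variables to which $u$ assigns $z$. By symmetry $(E,z)$ is uniform, and given $(E,z)$ the assignment $u$ is a uniform extension. A fair coin $y$ makes $z$ uniform and independent of $E$, which proves the first claim.

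The distribution $B_s$ is obtained by conditioning the experiment on $g(z)\ne g(s_E)$. This event has probability $1/2$ for every $E$. Therefore
$$B_s(u)=2\,U(u)\,\Pr\{g(z)\ne g(s_E)\mid u\}.\tag{3}$$
For $u\in R_s$ we always have $z=s_E$, so $B_s(R_s)=0$. Drawing the $4k$ variables one at a time shows that $4^{-4k}\le U(R_s)\le(2/3)^{2k}<1/2$.

Let $u\notin R_s$ be in the support of $U$. We claim that some pair $(z,E)$ admitted by $u$ has $g(z)\ne g(s_E)$. For each $b\in\{0,1\}$, select $k$ of the $2k$ variables set to $b$ on which $s$ has a common value $\pi(b)$. For every $z$ there is then an admitted $E$ with $s_E=\pi(z)$, where $\pi$ acts on each bit. There are three cases.

- If $\pi$ is constant, the claim holds because $g$ is not constant.
- If $\pi$ is negation, it holds because $g$ is not even.
- If $\pi$ is the identity, take a variable $i$ which $u$ sets to $b\ne s_i$. Choose $z$ and a position $a$ such that $z_a=b$ and flipping $z_a$ changes $g$. Put $i$ in position $a$ of $E$, and selected variables in the other positions. Then $s_E$ differs from $z$ exactly in position $a$.

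Each admitted pair has probability at least $2^{-k}(2k)^{-k}$. By (3),
$$B_s(u)\ge2(4k)^{-k}U(u)\ge(4k)^{-k}U(u\mid\bar R_s).\qquad\square$$

**Proof of Theorem 1.7.** If $g$ is not balanced, counting ones breaks the generator.

Suppose $g$ is balanced and not even. Let $\mathcal F$ consist of the sources of Lemma 2.7, which cover a fraction $1-o(1)$ of the secrets. Put $r=n^c$ with $c=\lceil(\alpha+1)/\gamma\rceil$. Since $\lambda$ and $K$ are constants, $J=O(\log n)$ and $d=O(n\log n)$. Thus $\epsilon m=O(r\log^\alpha n/n)$, and (1) holds for large $n$.

Run the circuit of Lemma 2.4 on $O(J^2\log n)$ independent batches of transformed samples. Compare the frequency of acceptance with the acceptance probability for $U$, which can be built in. This distinguishes with advantage $1-o(1)$ and uses $O(n^{3c}\log^3n)$ samples.

Finally suppose $g$ is balanced and even. Reorder its arguments so that the last one is relevant, and let $g'(z)=g(z,0)$. Since $g(z,1)=g'(\bar z)$, the predicate $g'$ is balanced. It is not even, as otherwise the last argument of $g$ would be irrelevant.

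Keep only the samples whose last index is $n$. They are samples for $g'$ with the uniform secret $(s_i\oplus s_n)_{i<n}$, and fair labels remain fair. The previous case applies at the cost of a factor $O(n)$ in the number of samples. The total is at most $n^{3c+2}$ for large $n$. □

**Proof of Corollary 1.8.** The exponent $3c+2$ does not depend on the predicate. A polynomial time learner therefore contradicts Assumption 1.2(a). A learner with run time $2^{O(d^{1-\beta})}\mathrm{poly}(r)$ gives circuits of size $2^{O((n\log n)^{1-\beta})}$. For large $n$ this is at most $2^{n^{1-\beta/2}}$, contradicting Assumption 1.2(b). □

## 3 Decision trees

### 3.1 The situation

We use a chain of juntas in which the positive instances of each level carry linear equations describing the junta of the preceding level. The device of letting instances disclose other parts of the target comes from [Blum, 1994].

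Let $k=\lfloor\sqrt{\log_2n}\rfloor$, $r=n^5$, and $\mu=1/(2r)$. This is the value of $\mu$ for $\epsilon=1/16$. Write $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$ and $\hat f(T)=\mathbf E[(-1)^{f(x)}\chi_T(x)]$.

For each nonconstant $k$-junta $f$, fix nonempty sets $T_1,\dots,T_k$ with $\hat f(T_a)\ne0$ whose union is the set of relevant variables. Repetitions are allowed. Such sets exist, because a variable is relevant exactly if it lies in a set with nonzero coefficient.

A *hint* is a pair $(a,u)\in\{1,\dots,k\}\times\{0,1\}^n$. It is *valid for $f$* if $\chi_{T_a}(u)=1$. Exactly half of the hints are valid.

An instance consists of a level $j\in\{1,\dots,n+1\}$ written in unary, a vector $x\in\{0,1\}^n$, and a hint. Given nonconstant $k$-juntas $f_1,\dots,f_n$, the instance is positive if $j=n+1$ or $f_j(x)=1$. This target is a decision tree of size $O(n2^k)$. The distribution is $D=(1-\mu)G+\mu P$, defined as follows.

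- Under $G$ the level $j$ is uniform in $\{1,\dots,n\}$, the vector $x$ is uniform in $f_j^{-1}(0)$, and the hint is uniform.
- Under $P$ level $j\le n$ has probability $2^{-j}$ and level $n+1$ has probability $2^{-n}$. The vector $x$ is uniform in $f_j^{-1}(1)$, or zero if $j=n+1$. The hint is a uniform valid hint for $f_{j-1}$, or a uniform hint if $j=1$.

Given the level, the vector and the hint are independent. The set $\mathcal P_n$ contains all pairs obtained in this way.

### 3.2 Simulating hints

A valid hint hidden among many uniform hints can be produced from examples of $f$. We isolate a Fourier coefficient by random shifts, as in the reduction from juntas to noisy parities of [Feldman et al., 2009].

**Lemma 3.1** *Let $L=n^2$. There is a polynomial time procedure which receives labeled examples and a guess and outputs $L$ hints. For every nonconstant $k$-junta $f$, with probability at least $1/\mathrm{poly}(n)$ over the guess, the following hold up to distance $2^{-\Omega(n)}$.*

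*(a) On examples of $f$, the hint in one uniformly chosen position is a uniform valid hint, and the others are independent and uniform.*

*(b) On scrambled examples all hints are independent and uniform.*

**Proof.** Guess a coloring $\varphi:\{1,\dots,n\}\to\{1,\dots,k\}$ which is injective on the relevant variables. Also guess the color sets $\varphi(T_a)$ and the coefficients $\hat f(T_a)$, which are nonzero multiples of $2^{-k}$. A random guess is correct with probability at least $2^{-O(k^2)}\ge1/\mathrm{poly}(n)$. Fix a correct guess.

Given an example $(x,y)$, draw $a$ and $z\in\{0,1\}^k$ uniformly, and put
$$u_i=x_i\oplus z_{\varphi(i)},\qquad e=(-1)^y\chi_{\varphi(T_a)}(z)/\hat f(T_a).$$
The hint $(a,u)$ is uniform and independent of $z$, and $|e|\le2^k$. Generate $L$ such triples $(a,u,e)$ and let $\bar e$ be the mean of the values $e$. Accept the hints with probability $(1+\bar e)/2$, truncated to $[0,1]$. Otherwise repeat, at most $n$ times.

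For examples of $f$, expand $(-1)^{f(x)}$ in characters and average over $z$. Distinct sets of relevant variables have distinct color sets, so
$$\mathbf E[e\mid a,u]=\chi_{T_a}(u).$$
In particular $\mathbf Ee=0$. By Hoeffding's inequality truncation occurs with probability at most $2\exp(-L/(2\cdot4^k))=2^{-\Omega(n)}$. Up to an error of this order, a round accepts with probability $1/2$ and the accepted hints have density
$$\frac1L\sum_{i=1}^L\big(1+\chi_{T_{a_i}}(u^{(i)})\big)$$
with respect to uniform hints $(a_i,u^{(i)})$. This is the distribution in (a).

For scrambled examples the values $e$ are independent and symmetric about zero given the hints, because the sets $\varphi(T_a)$ are nonempty. A round then accepts with probability $1/2$ whatever the hints are. This gives (b). □

### 3.3 Proof of Theorem 1.10

*Single instances.* For each $j\le n$ and each $a$, collect the vectors $u$ from the hints $(a,u)$ of positive instances of level $j+1$. If they span a hyperplane over $\mathbf F_2$, Gaussian elimination gives the set $T_a$ of $f_j$.

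If all $k$ sets are found, the relevant variables of $f_j$ are known. We then classify an instance of level $j$ as positive if its pattern on these variables has occurred in a positive example of that level. If some set is not found, we classify all of level $j$ as negative. Level $n+1$ is classified as positive. This hypothesis has no false positives.

Suppose the positive instances of level $j$ have probability at least $\epsilon/n$. Then each positive pattern has probability at least $\epsilon/(n2^k)$, and valid hints for $f_j$ with a given index $a$ occur in positive examples with probability at least $\epsilon/(2nk)$. A subspace of $\mathbf F_2^n$ is spanned by $n+t$ uniform elements except with probability $2^{-t}$. So $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ examples suffice to learn all such levels exactly with probability $1-\delta$. The other levels contribute error less than $\epsilon$.

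*Multiple instances.* Suppose there is a learner as in the second part of the theorem, and let $\epsilon=1/16$. For $0\le j\le n$, let $H_j$ be the example $\mathrm{Ex}(G,P)$ with three changes:

- $P$ is conditioned on the level being at most $n$.
- The vector $x$ is uniform at all levels greater than $j$.
- The hint is uniform at all levels greater than $j+1$.

Then $H_j$ depends only on $f_1,\dots,f_j$. Let $p_j$ be the acceptance probability of the validation test on $H_j$.

A polynomial sample from $H_n$ is exponentially close to a legal sample, so $p_n\ge0.73$. In $H_0$ the distribution at marked positions is at most $n$ times that at unmarked positions. Lemma 2.2 with $M=w=1$, together with Lemma 2.3(c), shows that every classifier has error at least $6\epsilon-\sqrt{n\mu}\ge5\epsilon$ for large $n$. Hence $p_0\le0.02$.

Choose $f_1,f_2,\dots$ successively to minimize $p_1,p_2,\dots$, as in Lemma 2.4. We obtain $j$ and $f_1,\dots,f_{j-1}$ such that
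$$p_j(f_1,\dots,f_{j-1},f)-p_{j-1}(f_1,\dots,f_{j-1})\ge0.71/n\tag{4}$$
for every nonconstant $k$-junta $f$.

Given examples of an unknown $f$ and a guess for Lemma 3.1, we simulate $H_j$. Draw the marks, the levels, and everything else which does not depend on $f$. At level $j$ take $x$ from a fresh example, with label $1$ at marked positions and label $0$ at unmarked positions.

If $j<n$, the hints of level $j+1$ remain to be produced. Group each marked position of this level with $L-1$ unmarked positions of the same level in the same tuple, using disjoint groups. This is possible except with probability $2^{-\Omega(n)}$. Indeed, except with such probability a tuple has at most $n$ marks and at least $n^3$ unmarked positions of that level. Fill each group with hints from Lemma 3.1, and the other positions of the level with uniform hints. Finally permute the tuple uniformly.

The members of a group have the same level and independent uniform vectors $x$. After the permutation it therefore does not matter which member received the valid hint. Since $H_j$ is invariant under permutations, a correct guess produces $H_j$ up to distance $2^{-\Omega(n)}$. On scrambled examples the same procedure produces $H_{j-1}$ up to this distance.

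By (4), running the validation test on the simulated examples satisfies the hypothesis of Lemma 2.5. So $k$-juntas can be learned by circuits of polynomial size. □

## 4 Conclusion and open problems

If juntas are hard to learn for circuits, or if local generators are secure against them, then efficient learners for rectangles need a number of tuples which is nearly linear in the tuple size. Statistically a logarithmic number suffices. Under the stronger assumption on generators, even time $2^{d^{1-\beta}}\mathrm{poly}(r)$ does not remove this gap.

Our results determine the exponent of $r$ in Theorem 1.3, but not the exponents of $d$ and $1/\epsilon$. The reductions are non-uniform, and the hard distributions are mixtures, so they do not cover the product distributions of [Long and Tan, 1996]. For decision trees we do not know whether single and multiple instances can be separated under the uniform distribution.
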